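# No fixed semidefinite relaxation improves the rate of linear cuts for completely positive matrices of order at least five

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Semi-Lagrangian bound of a quadratic optimization problem leads to a conic problem over the completely positive cone. A cheap way to approach it is to keep one semidefinite relaxation fixed and to add linear inequalities (cuts) in the original matrix variable. We determine how fast this can converge. Fix the matrix order $n\ge5$ and any semidefinite relaxation of the cone, of any size and with any number of auxiliary variables. We show that the best uniform error achievable with $N$ valid cuts has exact order $N^{-2/d}$, where $d=(n+1)(n-2)/2$ for $n\ne6$ and $d=13$ for $n=6$. The semidefinite constraint therefore affects only the constant, since cuts alone have the same rate. Greedy selection of deepest extreme cuts attains this rate. The lower bound rests on a sharpening of the theorem that the copositive cone is not a spectrahedral shadow: every closed convex subcone which is such a shadow misses a family of extreme rays of the largest possible dimension. For relaxations which imply positive-semidefiniteness, the same rate governs the worst-case distance to the Semi-Lagrangian bound for quadratic problems over the nonnegative part of a sufficiently large ball.

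**Key words:** Copositive matrices, Semi-Lagrangian relaxation, approximation hierarchies, cutting planes, spectrahedral shadows, extreme rays

## 1 Introduction and basic concepts

### 1.1 Motivation, main results and organization of the paper

Bomze [4] identified the Semi-Lagrangian dual of a quadratic problem with quadratic, linear and sign constraints as the conic dual of a problem over the completely positive cone $\mathcal C$. The ordinary Lagrangian dual arises if $\mathcal C$ is replaced by the cone $\mathcal K_\diamond$ of positive-semidefinite matrices with nonnegative top row. To move from this bound towards the Semi-Lagrangian one without enlarging the linear matrix inequality (LMI), he proposed hierarchies of the form $\mathcal K_\diamond\cap\mathcal L$ with $\mathcal L$ polyhedral. The trade-off between additional inequalities and quality of the bound was left for future research.

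The hope behind this proposal is that the LMI takes care of the curved part of $\mathcal C$, so that few cuts can do the rest. For matrices of order two, three or four this is true. Finitely many cuts make $\mathcal K_\diamond$ exact [8], whereas finitely many cuts alone never suffice. We ask what happens from order five on. How many cuts are needed for a given accuracy, and how many of them does the LMI save? Would a stronger semidefinite relaxation save more?

Let $n\ge5$ be the matrix order, and put

$$d:=\frac{(n+1)(n-2)}2\quad\text{if } n\ne6,\qquad d:=13\quad\text{if } n=6. \tag{1}$$

Let $\mathcal K\supseteq\mathcal C$ be any closed convex cone with a semidefinite representation, and let $\varepsilon_N(\mathcal K)$ be the least uniform error left after adding $N$ cuts which are valid for $\mathcal C$. Our main result, Theorem 5.3, is

$$c\,N^{-2/d}\le\varepsilon_N(\mathcal K)\le C\,N^{-2/d}\qquad\text{for all }N\ge1. \tag{2}$$

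Here $C$ depends only on $n$, while $c>0$ depends on $\mathcal K$. For $n=5,6,7$, accuracy $\varepsilon$ thus costs on the order of $\varepsilon^{-9/2}$, $\varepsilon^{-13/2}$ and $\varepsilon^{-10}$ cuts. This is so whether one starts from no constraint at all, from $\mathcal K_\diamond$, from the doubly nonnegative cone, or from any fixed level of Parrilo's hierarchy [18].

The lower bound concerns cuts in the original matrix variable which must serve all objectives at once. It does not cover cuts tailored to one instance, or hierarchies whose number of variables grows.

The number $d$ is the dimension of the set of extreme rays of the copositive cone. The central point is that no semidefinite relaxation can account for all of its $d$-dimensional part (Theorem 5.1). To prove this we need a copositive matrix with two properties: it obstructs semidefinite representations, and it is a limit of $d$-dimensional families of extreme rays. We call such a matrix a *seed*.

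Section 2 bounds the dimension and explains the role of seeds. Section 3 constructs seeds for all $n\neq6$, and Section 4 treats $n=6$. In Section 5 we prove (2) and show that deepest cuts attain the rate. Section 6 returns to Semi-Lagrangian bounds and compares cuts with additional variables.

### 1.2 Relation to earlier work

Bodirsky, Kummer and Thom [3] proved that the copositive cone is not a spectrahedral shadow for $n\ge5$. Hence no $\mathcal K$ becomes exact after finitely many cuts, but no rate follows. Lemma 2.2 below is their argument, applied to one scaling orbit. That scaling orbits leave fixed levels of Parrilo's hierarchy was shown earlier in [9].

The general theory of convex bodies [5] gives the upper bound $O(N^{-2/D})$ with $D=\frac{n(n+1)}2-2$, which (2) improves. Lower bounds through the dimension of the set of farthest points go back to Schneider and Wieacker [20], and Lemma 5.1 adapts their idea. For smooth bodies, the efficiency of greedy approximation was established by Kamenev [16]. Polyhedral hierarchies for the copositive cone are studied in [6, 21], and separation from $\mathcal C$ in [7].

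The extreme copositive matrices are classified for $n=5$ [12] and $n=6$ [1]. For odd $n$, Hildebrand [14] found extreme families of codimension $n$ whose zeros have circulant supports of size $n-2$. He also studied matrices whose zeros fill a polygon. Our seeds for $n\ne6$ are of the latter type, and for odd $n$ we use his families. For even $n$ his pattern of isolated zeros gives no extreme matrices (see [17] for the related estimates on faces of $\mathcal C$), so we use another pattern. We know of no earlier lower bound on the number of cuts relative to a semidefinite relaxation of $\mathcal C$.

### 1.3 Notation and terminology

Throughout, $n\ge5$ is fixed and $d$ is given by (1). Indices run through $[0:n-1]=\{0,\dots,n-1\}$ and are read modulo $n$. The unit vectors are $e_j$, and $e$ is their sum. The space $\mathbb S^n$ of symmetric matrices carries the inner product $\langle A,X\rangle=\operatorname{trace}(AX)$ and its norm. We write $A_S$ for a principal submatrix, and "psd" for positive-semidefinite. As in [4],

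$$\mathcal C=\operatorname{conv}\{xx^\top:x\in\mathbb R^n_+\},$$

and its dual $\mathcal C^\star$ is the copositive cone.

A *zero* of $A\in\mathcal C^\star$ is a nonzero $u\in\mathbb R^n_+$ with $u^\top Au=0$. The optimality conditions at $u$ show that $Au\ge0$, that $Au$ vanishes on the support of $u$, and that $A$ is psd on this support. If $A=B+B'$ with $B,B'\in\mathcal C^\star$, then $u$ is also a zero of $B$.

The set of matrices spanning extreme rays of $\mathcal C^\star$ is denoted by $\mathrm{Ext}$. It is semialgebraic, and "dimension" always means semialgebraic dimension [2].

The matrix $E:=I+ee^\top$ lies in the interior of $\mathcal C$, so

$$\mathcal B:=\{A\in\mathcal C^\star:\langle A,E\rangle=1\}$$

is compact. Its set of extreme points is $\operatorname{ext}\mathcal B=\mathrm{Ext}\cap\mathcal B$. The *violation* of $X\in\mathbb S^n$ is

$$\nu(X):=\max_{A\in\mathcal B}\,\bigl(-\langle A,X\rangle\bigr)=\min\{t:X+tE\in\mathcal C\}.$$

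Outside $\mathcal C$, it equals the distance to $\mathcal C$ up to factors depending only on $n$. The *error* of a cone $\mathcal M\supseteq\mathcal C$ is

$$\operatorname{err}(\mathcal M):=\sup\{\nu(X):X\in\mathcal M,\ \|X\|\le1\}.$$

A *spectrahedral shadow* is a linear image of the solution set of an LMI. A *semidefinite relaxation* is a closed convex cone $\mathcal K\supseteq\mathcal C$ which is a spectrahedral shadow; $\mathcal K=\mathbb S^n$ is allowed. Its dual $\mathcal K^\star\subseteq\mathcal C^\star$ is again a closed spectrahedral shadow [11].

A *cut* is a nontrivial inequality $\langle A,X\rangle\ge0$ valid on $\mathcal C$, so we may identify it with a matrix $A\in\mathcal B$. We put

$$\mathcal K[A_1,\dots,A_N]:=\{X\in\mathcal K:\langle A_i,X\rangle\ge0\text{ for all }i\},$$

$$\varepsilon_N(\mathcal K):=\inf_{A_1,\dots,A_N\in\mathcal B}\operatorname{err}\bigl(\mathcal K[A_1,\dots,A_N]\bigr).$$

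## 2 Extreme matrices and semidefinite cones

### 2.1 An upper bound on the dimension

**Lemma 2.1** *We have $\dim\mathrm{Ext}\le d+1$, and hence $\dim\operatorname{ext}\mathcal B\le d$.*

**Proof.** The psd members of $\mathrm{Ext}$ have rank one, so they form a set of dimension at most $n\le d+1$.

Let $A\in\mathrm{Ext}$ not be psd. If $w$ is orthogonal to all zeros of $A$, then $A-\delta ww^\top\in\mathcal C^\star$ for some $\delta>0$ [13, Lemma 4.3]. Extremality forces $w=0$. So $A$ has $n$ linearly independent zeros $u_j$.

Now split the non-psd part of $\mathrm{Ext}$ into finitely many smooth manifolds. On the manifold through $A$, each function $B\mapsto u_j^\top Bu_j$ is minimal at $A$. The tangent space at $A$ is therefore orthogonal to the $n$ independent matrices $u_ju_j^\top$, and its dimension is at most $\binom{n+1}2-n=\binom n2$. This equals $d+1$ for $n\ne6$.

For $n=6$ we use the classification in [1]. Apart from psd matrices and multiples of $e_ie_j^\top+e_je_i^\top$, the set $\mathrm{Ext}$ consists of finitely many families of dimension at most $14$; see [1, Table 2] or [15, Table 1]. □

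### 2.2 Scaling orbits which leave every semidefinite cone

**Definition 2.1** A matrix $A\in\mathcal C^\star$ is a *seed* if

- (S1) for no integer $k\ge1$ is $\sum_{i,j}A_{ij}x_i^kx_j^k$ a sum of squares of polynomials; and
- (S2) every neighbourhood of $A$ contains a semialgebraic subset of $\mathrm{Ext}$ of dimension $d+1$.

**Lemma 2.2** *Let $\mathcal P\subseteq\mathcal C^\star$ be a spectrahedral shadow, and let $A$ satisfy (S1). Then $DAD\notin\mathcal P$ for some diagonal matrix $D$ with positive diagonal.*

**Proof.** We follow the proof of [3, Proposition 3.11]. Write $\epsilon^a$, $a\in\mathbb Q^n$, for the monomials of the group ring of $\mathbb Q^n$, and let $\epsilon_i:=\epsilon^{e_i}$.

By (S1) and [3, Remark 3.2, Theorem 3.7], there are a real closed field $R\supseteq\mathbb R$ and an $R$-linear functional $\tau:R[\mathbb Q^n]\to R$ which is positive on nonzero squares and satisfies

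$$\tau(1)=1,\qquad \sum_{i,j}A_{ij}\,\tau(\epsilon_i\epsilon_j)<0 .$$

On the real closed field $\mathbb H=R[[\epsilon^{\mathbb Q^n}]]$ of Hahn series, define

$$L\Bigl(\sum_a c_a\epsilon^a\Bigr):=\sum_a\tau(\epsilon^a)\,c_a\epsilon^a .$$

This map is $\mathbb R$-linear and fixes $1$. Applied entrywise, it preserves positive-semidefiniteness [3, Theorem 2.13, Remark 2.14]. So it maps solutions over $\mathbb H$ of any real LMI to solutions.

Suppose that all $DAD$ lie in $\mathcal P$. By Tarski's principle, this statement and the inclusion $\mathcal P\subseteq\mathcal C^\star$ remain true over $\mathbb H$. Thus $B=(A_{ij}\epsilon_i\epsilon_j)_{i,j}$ lies in $\mathcal P$ over $\mathbb H$. Then so does $L(B)$, which is therefore copositive. But at the positive vector $x=(\epsilon_i^{-1})_i$ we get

$$x^\top L(B)x=\sum_{i,j}A_{ij}\,\tau(\epsilon_i\epsilon_j)<0,$$

a contradiction. □

## 3 Seeds from inverses with a zero band

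In this section $n\ne6$. We describe copositive matrices through their inverses. The *band* of a symmetric matrix consists of the positions $(j,j)$ and $(j,j\pm1)$, read cyclically. Let $\mathcal G\subset\mathbb S^n$ be the subspace of matrices which vanish on the band. A property holds for *generic* $G\in\mathcal G$ if it holds outside a proper algebraic subset.

### 3.1 A winding criterion for copositivity

With $\omega=2\pi/n$, put

$$G^\circ:=(1-\cos\omega)I+(\cos\omega)\,ee^\top-\bigl(\cos((i-j)\omega)\bigr)_{i,j}.$$

This matrix lies in $\mathcal G$, and its entries off the band are positive. On the plane $\Pi^\circ$ spanned by $(\cos j\omega)_j$ and $(\sin j\omega)_j$ it has the eigenvalue $1-\cos\omega-\frac n2<0$. Its other $n-2$ eigenvalues are positive.

Let $\gamma^\circ$ be the closed polygon through $e_0,e_1,\dots,e_{n-1}$.

**Lemma 3.1** *There is an open neighbourhood $\mathcal O\subset\mathbb S^n$ of $G^\circ$ with the following properties. Every $G\in\mathcal O$ is positive off the band and has two negative and $n-2$ positive eigenvalues. If $y^\top Gy\le0$ along a closed curve $\gamma$ in $\mathbb R^n_+$ which is uniformly close enough to $\gamma^\circ$, then $G^{-1}$ is copositive.*

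**Proof.** The first assertion holds for every small $\mathcal O$. Let

$$\Gamma:=\{y\ne0:y^\top Gy\le0\}.$$

For a plane $\Pi$ on which $G$ is negative-definite, let $\pi$ be the $G$-orthogonal projection onto $\Pi$. As $G$ is positive-definite on $\ker\pi$, shrinking the component in $\ker\pi$ is a deformation retraction of $\Gamma$ onto $\Pi\setminus\{0\}$. Thus $\gamma$ is contractible in $\Gamma$ if and only if $\pi\gamma$ is contractible in $\Pi\setminus\{0\}$.

For $G^\circ$ and $\Pi^\circ$, the curve $\pi\gamma^\circ$ is a regular $n$-gon around the origin. By continuity, $\gamma$ is not contractible in $\Gamma$ if $G$ is close to $G^\circ$ and $\gamma$ is close to $\gamma^\circ$.

Suppose that $x\ge0$ and $x^\top G^{-1}x<0$. Then $z=G^{-1}x$ satisfies $z^\top Gz<0$, so $z$ lies in a plane $\Pi$ as above. For all $y$ on $\gamma$,

$$z^\top G\,\pi(y)=z^\top Gy=x^\top y\ge0 .$$

So $\pi\gamma$ stays in a closed half-plane with the origin removed. This set is contractible, a contradiction. □

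In particular, taking $\gamma=\gamma^\circ$ shows that $G^{-1}$ is copositive for all $G\in\mathcal G\cap\mathcal O$.

### 3.2 Failure of sums of squares

The next argument extends the one known for the Horn matrix; cf. [3, Example 3.4].

**Lemma 3.2** *For generic $G\in\mathcal G\cap\mathcal O$, the matrix $A=G^{-1}$ satisfies (S1).*

**Proof.** Fix $j$, and let $S_j:=[0:n-1]\setminus\{j,j+1\}$. For $s,t>0$, the vector $G(se_j+te_{j+1})$ is a zero of $A$ with support $S_j$. Its nonzero entries are

$$\ell_i(s,t)=sG_{ij}+tG_{i,j+1},\qquad i\in S_j .$$

Apart from $G_{j-1,j}=G_{j+2,j+1}=0$, the coefficients of these linear forms are distinct coordinates on $\mathcal G$. So for generic $G$, and for every $j$, no two of the forms are proportional.

Suppose that $\sum_{i,l}A_{il}x_i^kx_l^k=\sum_m g_m(x)^2$. Each $g_m$ is then a form of degree $k$ which vanishes at the point with $x_j=x_{j+1}=0$ and $x_i=\ell_i(s,t)^{1/k}$ for $i\in S_j$. In terms of the coefficients $c_\alpha$ of $g_m$,

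$$\sum_{\operatorname{supp}\alpha\subseteq S_j}c_\alpha\prod_{i\in S_j}\ell_i(s,t)^{\alpha_i/k}=0 . \tag{3}$$

Continue (3) analytically in $\mathbb C^2$ around the line $\ell_i=0$. This multiplies $\ell_i^{1/k}$ by a primitive $k$-th root of unity and leaves the other roots unchanged. So (3) persists when the roots are multiplied independently by $k$-th roots of unity. By orthogonality of characters, the terms in each class of exponents $\alpha$ modulo $k$ sum to zero.

An exponent of degree $k$ which is not of the form $ke_i$ is alone in its class, so its coefficient vanishes. Hence

$$g_m(x)=\sum_{i\in S_j}g_m(e_i)\,x_i^k\qquad\text{whenever }x_j=x_{j+1}=0 .$$

It follows that $A_{il}=\sum_mg_m(e_i)g_m(e_l)$ for all $i,l\in S_j$. As $n\ge5$, every pair $i,l$ lies in some $S_j$. So $A$ is psd, although it has two negative eigenvalues. □

### 3.3 Extreme matrices nearby

We will perturb $G^{-1}$ so that $n$ points of its polygon of zeros survive: one on each edge if $n$ is odd, and the vertices if $n$ is even. Accordingly, put

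$$\begin{array}{lll}
T_j:=\{j,j+1\}, & v_j^\circ:=e_j+e_{j+1} & \text{for odd }n,\\
T_j:=\{j-1,j,j+1\}, & v_j^\circ:=e_j & \text{for even }n .
\end{array}$$

In both cases the matrix $V^\circ$ with columns $v^\circ_j$ is invertible. Let $\mathcal W$ be the space of $n\times n$ matrices whose $j$-th column is supported in $T_j$ for every $j$. For $G\in\mathbb S^n$ and $V\in\mathcal W$, put

$$\mathcal N(G,V):=\{W\in\mathcal W:V^\top GW\text{ is symmetric}\}.$$

This space always contains $V$.

**Lemma 3.3** *For generic $G\in\mathcal G$ we have $\dim\mathcal N(G,V^\circ)=1$.*

**Proof.** The defining equations depend linearly on $G$. So it suffices to find one such $G\in\mathcal G$, which need not be invertible.

*Odd $n$.* Let all entries of $G$ off the band be $1$. Write the $j$-th column of $W$ as $p_je_j+q_je_{j+1}$. Symmetry at the positions $(j,j+1)$ and $(j,j+2)$ gives

$$q_{j+1}=p_j,\qquad p_{j+2}+2q_{j+2}=2p_j+q_j .$$

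Hence $p_{j+2}+2p_{j+1}-2p_j-p_{j-1}=0$. The characteristic polynomial is $(z-1)(z^2+3z+1)$, and $1$ is its only root on the unit circle. As $p$ is periodic, it is constant, and $W\in\mathbb RV^\circ$.

*Even $n\ge8$.* Let $G_{j,j+2}=1$ and $G_{j,j+3}=b_j$ for all $j$, and let all other entries be zero (up to symmetry). We take $b_j=1$ for $j\in J$ and $b_j=0$ otherwise, where

$$J=\{0\}\ \text{ if }n\equiv2\pmod 4,\qquad J=\{0,1,2\}\ \text{ if }n\equiv0\pmod4 .$$

Write the $j$-th column of $W$ as $p_je_{j-1}+r_je_j+q_je_{j+1}$. Symmetry of $GW$ at $(j,j+1)$ gives $q_{j+1}=p_j$. At $(j,j+2)$, $(j,j+3)$ and $(j,j+4)$ it then gives

$$r_{j+2}-r_j=b_{j-1}p_j-b_jp_{j+1}, \tag{4}$$

$$p_{j+3}-p_{j-1}=b_j(r_j-r_{j+3}), \tag{5}$$

$$b_jp_{j+4}=b_{j+1}p_{j-1}. \tag{6}$$

We use (6) only for $j\in\{-1,0,1\}$. For these $j$ it holds also when $n=8$, because the further terms carry the coefficients $b_{j+4}=b_{j+5}=0$.

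The left sides of (5) sum to zero over each orbit of $j\mapsto j+4$, and each orbit contains at most one element of $J$. So both sides of (5) vanish for all $j$. Thus $p$ has period $4$, and $r_0=r_3$.

- If $n\equiv2\pmod4$, then $p$ has period $2$. Equation (6) with $j=0$ gives $p_0=0$. Summing (4) over even $j$ gives $p_1=0$.
- If $n\equiv0\pmod4$, then (6) with $j=-1,0,1$ gives $p_2=0$ and $p_3=p_0=p_1$. Summing (4) over even $j$ gives $p_2-p_1-p_3=0$.

In both cases $p=q=0$. By (4), $r$ has period $2$, and $r_0=r_3$ makes it constant. So $W\in\mathbb RI=\mathbb RV^\circ$. □

**Proposition 3.1** *Let $n\ne6$. For generic $G\in\mathcal G\cap\mathcal O$, the matrix $G^{-1}$ is a seed.*

**Proof.** Choose $G$ as in Lemmas 3.2 and 3.3. It remains to prove (S2).

For small $\eta>0$ we define a family of matrices $\tilde G$. Their $\binom n2-n$ entries off the band vary freely within distance $\eta$ of those of $G$. The band depends on $n$ further parameters $\alpha_j\in(1,1+\eta)$. In each case we also give vectors $v_j\ge0$, supported in $T_j$, such that

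$$\tilde Gv_j\text{ vanishes on }T_j,\qquad v_j\to v_j^\circ\ \text{ as }\eta\to0 . \tag{7}$$

*Odd $n$.* Put

$$\tilde G_{jj}=-\eta\alpha_j^2,\qquad \tilde G_{j,j+1}=\eta\alpha_j\alpha_{j+1},\qquad v_j=\alpha_{j+1}e_j+\alpha_je_{j+1}.$$

Then (7) holds. Each block $\tilde G_{T_j}$ is negative-semidefinite, so $y^\top\tilde Gy\le0$ along $\gamma^\circ$.

*Even $n$.* Put $\tilde G_{j,j+1}=b_j:=-\eta\alpha_j$, and write $g_j=\tilde G_{j-1,j+1}>0$. We determine the diagonal entries $a_j$ from the $n$ equations

$$0=\det\tilde G_{T_j}=a_{j-1}a_ja_{j+1}+2b_{j-1}b_jg_j-a_jg_j^2-a_{j-1}b_j^2-a_{j+1}b_{j-1}^2 .$$

At $a=b=0$, the Jacobian with respect to $a$ is $-\operatorname{Diag}(g_j^2)$, and the one with respect to $b$ vanishes. The implicit function theorem gives a semialgebraic solution with $a=O(\eta^2)$. The kernel of $\tilde G_{T_j}$ is then spanned by

$$v_j=e_j+\Bigl(\frac{\eta\alpha_j}{g_j}+O(\eta^2)\Bigr)e_{j-1}+\Bigl(\frac{\eta\alpha_{j-1}}{g_j}+O(\eta^2)\Bigr)e_{j+1}\ \ge\ 0,$$

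so (7) holds. The midpoints $m_j=\frac12(e_j+e_{j+1})$ satisfy

$$m_j^\top\tilde Gm_j=-\tfrac12\eta\alpha_j+O(\eta^2)<0 .$$

By (7), $v_j$ is $\tilde G$-orthogonal to $v_j$, $m_{j-1}$ and $m_j$. Hence $y^\top\tilde Gy\le0$ along the closed polygon through $v_0,m_0,v_1,m_1,\dots$. This polygon tends to $\gamma^\circ$ as $\eta\to0$.

In both cases Lemma 3.1 shows that $\tilde A:=\tilde G^{-1}$ is copositive for small $\eta$. The matrices $\tilde A$ form a semialgebraic set of dimension $\binom n2=d+1$, which shrinks to $G^{-1}$ as $\eta\to0$.

To see that they are extreme, let $V$ have the columns $v_j$, and put $U:=\tilde GV$. Both matrices are invertible for small $\eta$. The column $u_j$ of $U$ vanishes on $T_j$. It is positive elsewhere, because $Gv_j^\circ$ is. Since $u_j^\top\tilde Au_j=v_j^\top\tilde Gv_j=0$, it is a zero of $\tilde A$.

Let $\tilde A=B+B'$ with $B,B'\in\mathcal C^\star$. Then $Bu_j$ vanishes outside $T_j$, so $W:=BU\in\mathcal W$. Moreover $V^\top\tilde GW=U^\top BU$ is symmetric, so $W\in\mathcal N(\tilde G,V)$. By Lemma 3.3 and semicontinuity of the rank, this space is $\mathbb RV$ for small $\eta$. Thus $BU=\lambda V=\lambda\tilde AU$ for some $\lambda$, and $B=\lambda\tilde A$. □

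## 4 A seed of order six

Label the coordinates by $0,\dots,4$, read modulo $5$, and by one more symbol $*$. For $A\in\mathbb S^5$, let $\hat A\in\mathbb S^6$ be obtained by repeating row and column $0$ in position $*$. Then $\hat A$ is copositive if $A$ is.

For $0\le\theta<\pi/5$, let $H_\theta$ be the circulant matrix with first row

$$(1,\,-\cos\theta,\,\cos2\theta,\,\cos2\theta,\,-\cos\theta).$$

These matrices are copositive [12], and $H_0$ is the Horn matrix. The family constructed below has the zero pattern of case 19 in [1].

**Proposition 4.1** *For $n=6$, the matrix $\hat H_0$ is a seed.*

**Proof.** The Horn matrix satisfies (S1) by [3, Example 3.4]. Setting $x_*=0$ shows that $\hat H_0$ does too. For (S2), it suffices to find a $14$-dimensional subset of $\mathrm{Ext}$ in every neighbourhood of $\hat H_\theta$, for each fixed $\theta\in(0,\pi/5)$.

Put $\kappa=2\cos\theta$ and $u_j=e_{j-1}+\kappa e_j+e_{j+1}$. The vector $H_\theta u_j$ vanishes on $\{j-1,j,j+1\}$, and its other two entries equal $\cos2\theta+\cos3\theta>0$. The submatrices of $H_\theta$ on $\{j,j+1,j+3\}$ are indefinite, since $5\theta<\pi$. So every zero of $H_\theta$ is supported in three consecutive indices, and is a multiple of some $u_j$. Consequently, for every zero $z$ of $\hat H_\theta$, the set $\{i:(\hat H_\theta z)_i=0\}$ is one of

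$$\{3,4,0,*\},\quad\{4,0,*,1\},\quad\{0,*,1,2\},\quad\{1,2,3\},\quad\{2,3,4\}. \tag{8}$$

*Step 1: the family.* For small $\eta>0$, take eight parameters with

$$|\theta_j-\theta|<\eta\ \ (j=0,2,3,4),\qquad 0<\psi<\eta,\qquad|\chi-\theta_0|<\psi,\qquad|\lambda_0-\tfrac12|,\,|\lambda_*-\tfrac12|<\eta .$$

The numbers $\psi,\theta_0,\chi$ are the sides of a nondegenerate spherical triangle. So there are linearly independent unit vectors $f_0,f_*,f_1\in\mathbb R^3$ with

$$f_0^\top f_*=\cos\psi,\qquad f_0^\top f_1=-\cos\theta_0,\qquad f_*^\top f_1=-\cos\chi .$$

Let $f_2$ be the unit vector in the direction of $-(\lambda_0f_0+\lambda_*f_*+\kappa f_1)$, and define $\theta_1\in(0,\pi)$ by $f_1^\top f_2=-\cos\theta_1$.

Let $F\in\mathbb S^6$ have unit diagonal and agree on $\{0,*,1,2\}$ with the Gram matrix of these four vectors. Its remaining entries are

$$F_{j,j+1}=-\cos\theta_j\ \ (j=2,3,4),\qquad F_{j-1,j+1}=\cos(\theta_{j-1}+\theta_j)\ \ (j\ne1),$$

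$$F_{4*}=-\cos(\theta_4+\psi),\qquad F_{3*}=\cos(\theta_3+\theta_4+\psi).$$

Then $F\to\hat H_\theta$ as $\eta\to0$. The entries of $F$ determine the angles, and the kernel of the Gram block determines $\lambda_0,\lambda_*$. So the matrices $DFD$, with $D$ diagonal and close to $I$, form a semialgebraic set of dimension $8+6=14$. It remains to show that $F\in\mathrm{Ext}$ for small $\eta$.

*Step 2: copositivity.* Four of the blocks of $F$ on the sets (8) are Gram matrices. The exception is the block on $\{4,0,*,1\}$. It would be a Gram matrix of planar vectors if $F_{*1}$ were $-\cos(\theta_0-\psi)$, and the actual entry $-\cos\chi$ is larger. So all five blocks are copositive.

Suppose that a sequence of such matrices $F_k\to\hat H_\theta$ is not copositive. Let $z_k$ minimize the form of $F_k$ over the standard simplex. Then $F_kz_k$ is negative on the support of $z_k$. Along a subsequence, $z_k$ tends to a zero $z$ of $\hat H_\theta$. For large $k$, the support of $z_k$ therefore avoids all $i$ with $(\hat H_\theta z)_i>0$. So it lies in one of the sets (8), a contradiction.

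*Step 3: extremality.* The Gram blocks provide six zeros of $F$. With $h=e_*-e_0$, they can be normalized so that they converge to the following vectors, with the same supports:

$$u_4,\qquad u_4+h,\qquad u_0,\qquad u_1+\tfrac12h,\qquad u_2,\qquad u_3 .$$

The sum of the first two is a zero as well. Let $F=B+B'$ with $B,B'\in\mathcal C^\star$. For each of the six zeros $z$, the vector $Bz$ vanishes on the support of $z$. For the first two it vanishes on all of $\{3,4,0,*\}$.

By semicontinuity of the rank, it suffices to show that these linear equations in $B\in\mathbb S^6$, written for the six limit vectors, have a solution space of dimension at most one.

Let $B$ be a solution and $\beta:=Bh$. The first two vectors show that $\beta$ vanishes on $\{3,4,0,*\}$. The fourth gives

$$(Bu_1)_0=0,\qquad (Bu_1)_1=-\tfrac12\beta_1,\qquad (Bu_1)_2=-\tfrac12\beta_2,\qquad\kappa\beta_1+\beta_2=0 .$$

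With $\sigma_j:=B_{jj}+\kappa B_{j,j+1}+B_{j+1,j+1}$, we have the identity

$$(Bu_j)_{j-1}-(Bu_j)_{j+1}=\sigma_{j-1}-\sigma_j .$$

The left side vanishes for $j\ne1$. Summing over $j$ shows that it vanishes for $j=1$, too. Thus $\beta_2=0$, then $\beta_1=0$, and so $\beta=0$.

Hence row $*$ of $B$ repeats row $0$, all $\sigma_j$ equal one number $\sigma$, and $Bu_j$ vanishes on $\{j-1,j,j+1\}$ for every $j$. The equations $(Bu_j)_j=0$ now read

$$B_{j-1,j-1}+B_{j+1,j+1}-2\cos(2\theta)B_{jj}=2\sigma .$$

This circulant system is nonsingular, because $0<2\theta<2\pi/5$. So $\sigma$ determines the diagonal of $B$, then the entries $B_{j,j+1}$, and finally the entries $B_{j-1,j+1}$. □

## 5 The optimal rate

### 5.1 What a semidefinite relaxation misses

**Theorem 5.1** *Let $n\ge5$, and let $\mathcal P\subseteq\mathcal C^\star$ be a closed convex cone which is a spectrahedral shadow. Then*

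$$\dim(\operatorname{ext}\mathcal B\setminus\mathcal P)=\dim\operatorname{ext}\mathcal B=d .$$

**Proof.** Take a seed $A$ from Proposition 3.1 or 4.1. By Lemma 2.2, some positive scaling $DAD$ lies outside $\mathcal P$. As $\mathcal P$ is closed, so does a neighbourhood of $DAD$. The map $B\mapsto DBD$ is a linear automorphism of $\mathcal C^\star$. By (S2), this neighbourhood therefore contains a $(d+1)$-dimensional subset of $\mathrm{Ext}$. Normalizing gives $\dim(\operatorname{ext}\mathcal B\setminus\mathcal P)\ge d$, and Lemma 2.1 finishes the proof. □

### 5.2 Points which survive $N$ cuts

**Lemma 5.1** *Let $\mathcal K$ be a semidefinite relaxation. There are constants $\beta,\delta_0>0$ and $c_1\in(0,\delta_0/2]$ with the following property. For any $N\ge1$ cuts $A_1,\dots,A_N$ and $\delta:=c_1N^{-1/d}$, there are $Z\in\mathcal B$ and $Y\in\mathcal C$ such that*

- *(a) $\operatorname{dist}(Z,\mathcal K^\star)>\delta_0$ and $\langle Z,Y\rangle=0$;*
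- *(b) $\langle A,Y\rangle\ge\|A-Z\|^2$ for all $A\in\mathcal B$;*
- *(c) $X:=Y-\delta^2E$ lies in $\mathcal K[A_1,\dots,A_N]$, and $\|X\|,\|Y\|\le\beta$.*

**Proof.** Let $\mathcal F_r$ be the set of all $Z\in\mathcal B$ for which there is $W\in\mathbb S^n$ with $\|W\|\le r$ and

$$\|A-Z+W\|\le\|W\|\qquad\text{for all }A\in\mathcal B . \tag{9}$$

Thus $Z$ is a farthest point of $\mathcal B$ from $Z-W$. The union $\mathcal F=\bigcup_{r>0}\mathcal F_r$ is semialgebraic.

For any $M\in\mathbb S^n$ and $t>0$, a farthest point from $-tM$ maximizes $2t\langle M,A\rangle+\|A\|^2$ over $A\in\mathcal B$. Letting $t\to\infty$ shows that $\mathcal F$ and $\mathcal B$ have the same support function. Hence $\mathcal B$ is the convex hull of the closure of $\mathcal F$, and this closure contains $\operatorname{ext}\mathcal B$.

By Theorem 5.1 with $\mathcal P=\mathcal K^\star$, there is $\delta_0>0$ such that the open semialgebraic set

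$$\Omega:=\{A:\operatorname{dist}(A,\mathcal K^\star)>\delta_0\}$$

meets $\operatorname{ext}\mathcal B$ in dimension $d$. Taking closures does not change the dimension of a semialgebraic set, so $\dim(\mathcal F\cap\Omega)\ge d$. Therefore $\mathcal F_r\cap\Omega$ has positive $d$-dimensional Hausdorff measure for some integer $r$. Consequently, there is $\mu>0$ such that any cover of this set by $N$ balls of radius $\delta$ satisfies $N\delta^d\ge\mu$.

Put $c_1:=\frac12\min\{\delta_0,\mu^{1/d}\}$. Then the balls of radius $\delta=c_1N^{-1/d}$ around $A_1,\dots,A_N$ miss some $Z\in\mathcal F_r\cap\Omega$. With $W$ from (9), let

$$Y:=2\bigl(\langle Z,W\rangle E-W\bigr).$$

For $A\in\mathcal B$, expanding (9) gives

$$\langle A,Y\rangle=2\langle Z-A,W\rangle\ge\|A-Z\|^2 .$$

This proves $Y\in\mathcal C$, (a) and (b).

By (b), $\langle A,X\rangle\ge\|A-Z\|^2-\delta^2\ge0$ whenever $A$ is one of the cuts or lies in $\mathcal K^\star\cap\mathcal B$. Every nonzero element of $\mathcal K^\star$ has a positive multiple in $\mathcal B$, and $\mathcal K^{\star\star}=\mathcal K$. Hence $X\in\mathcal K[A_1,\dots,A_N]$. The norms of $X$ and $Y$ are bounded in terms of $n$, $r$ and $\delta_0$. □

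### 5.3 Deepest cuts are optimal

A *deepest cut* for $X$ is an extreme point $A$ of $\mathcal B$ with $-\langle A,X\rangle=\nu(X)$. It exists for every $X$.

**Theorem 5.2** *There is a constant $C$, depending only on $n$, with the following property. Let $X_1,\dots,X_N$ have norm at most one, let $A_k$ be a deepest cut for $X_k$, and suppose that $\langle A_j,X_k\rangle\ge0$ whenever $j<k$. Then*

$$\min_{k\le N}\nu(X_k)\le C\,N^{-2/d}.$$

**Proof.** The set $\operatorname{ext}\mathcal B$ is bounded, semialgebraic and of dimension $d$. By the Yomdin–Gromov parametrization theorem (see [19, Theorem 2.3]), it is the union of the images of finitely many $C^2$ maps

$$\phi_1,\dots,\phi_s:(0,1)^d\to\operatorname{ext}\mathcal B$$

with bounded derivatives up to order two. Let $\Lambda$ bound their second derivatives along unit directions. Write each $A_k$ as $\phi_i(t_k)$ for some $i$.

Suppose that $j<k$ use the same map $\phi_i$. The function $f(t)=\langle\phi_i(t),X_k\rangle$ attains its minimum $-\nu(X_k)$ over the open cube at $t_k$. So $\nabla f(t_k)=0$. Since $f(t_j)\ge0$, Taylor's theorem gives

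$$\nu(X_k)\le f(t_j)-f(t_k)\le\tfrac12\Lambda\|t_j-t_k\|^2 .$$

If $N>s$, let $m$ be the largest integer with $sm^d<N$. Then $m\ge\frac12(N/s)^{1/d}$. Divide the cube into $m^d$ congruent subcubes. Two indices $j<k$ share both the map and the subcube, so

$$\nu(X_k)\le\frac{\Lambda d}{2m^2}\le2\Lambda d\,(s/N)^{2/d}.$$

The cases $N\le s$ are covered by enlarging $C$, as $\nu$ is bounded on the unit ball. □

**Theorem 5.3** *Let $n\ge5$, let $d$ be given by (1), and let $\mathcal K$ be any semidefinite relaxation of $\mathcal C$. Then there is $c>0$ such that, with $C$ from Theorem 5.2,*

$$c\,N^{-2/d}\le\varepsilon_N(\mathcal K)\le C\,N^{-2/d}\qquad\text{for all }N\ge1 .$$

*The upper bound is attained by repeatedly adding a deepest cut for a point of largest violation in the unit ball of the current cone.*

**Proof.** For any $N$ cuts, Lemma 5.1 gives $X\in\mathcal K[A_1,\dots,A_N]$ with $\|X\|\le\beta$ and $\nu(X)\ge-\langle Z,X\rangle=\delta^2$. This is the lower bound with $c=c_1^2/\beta$.

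In the greedy procedure, the points $X_k$ satisfy

$$\nu(X_k)=\operatorname{err}\bigl(\mathcal K[A_1,\dots,A_{k-1}]\bigr)\ge\operatorname{err}\bigl(\mathcal K[A_1,\dots,A_N]\bigr)\qquad\text{for all }k\le N.$$

So Theorem 5.2 gives the upper bound. □

## 6 Implications for Semi-Lagrangian bounds and algorithms

### 6.1 One convex constraint suffices

For $M\in\mathbb S^n$ and $\rho>0$, consider the quadratic problem in $n-1$ variables

$$z_+^*(M):=\min\Bigl\{[1,x^\top]\,M\,[1,x^\top]^\top:\ x\in\mathbb R^{n-1}_+,\ \|x\|^2\le\rho^2\Bigr\}.$$

With $M_1=\operatorname{Diag}(-\rho^2,1,\dots,1)$, its relaxation over a cone $\mathcal M\supseteq\mathcal C$ is

$$z_{\mathcal M}(M):=\inf\{\langle M,X\rangle:X\in\mathcal M,\ X_{00}=1,\ \langle M_1,X\rangle\le0\}.$$

The constraint is strictly convex and strictly feasible. By [4, Sections 3 and 4], $z_{\mathcal K_\diamond}$ is therefore the Lagrangian bound and $z_{\mathcal C}$ is the Semi-Lagrangian bound.

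**Theorem 6.1** *Let $n\ge5$, and let $\mathcal K$ be a semidefinite relaxation consisting of psd matrices, for instance $\mathcal K_\diamond$. For every sufficiently large $\rho$ there are $c',C'>0$ such that, for all $N\ge1$:*

- *(a) there are $N$ cuts for which $\mathcal M=\mathcal K[A_1,\dots,A_N]$ satisfies*
$$z_{\mathcal C}(M)-z_{\mathcal M}(M)\le C'N^{-2/d}\qquad\text{whenever }\|M\|\le1;$$
- *(b) for any $N$ cuts and $\mathcal M=\mathcal K[A_1,\dots,A_N]$, there is $M$ with $\|M\|=1$ such that*
$$z_{\mathcal C}(M)=z_+^*(M)=0\qquad\text{but}\qquad z_{\mathcal M}(M)\le-c'N^{-2/d}.$$

**Proof.** (a) Take the greedy cuts, so that $\operatorname{err}(\mathcal M)\le CN^{-2/d}$. A suitable diagonal scaling of $E$ gives a feasible point $\hat X$ in the interior of $\mathcal C$. Choose $\lambda>0$ with $\lambda\hat X-E\in\mathcal C$.

Every $X$ feasible for $\mathcal M$ is psd with trace at most $1+\rho^2$, so $\|X\|\le1+\rho^2$. Hence $X+t\hat X\in\mathcal C$ for $t=\lambda(1+\rho^2)\operatorname{err}(\mathcal M)$. The point $(X+t\hat X)/(1+t)$ is feasible for $\mathcal C$, and its distance from $X$ is at most $2t(1+\rho^2)$. This proves (a).

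(b) Take $Z,Y,X$ from Lemma 5.1. The matrix $\frac12e_0e_0^\top$ lies in $\mathcal K^\star\cap\mathcal B$. So parts (a) and (b) of that lemma give $Y_{00}\ge2\delta_0^2$, and therefore

$$Y_{00}\ge X_{00}=Y_{00}-2\delta^2\ge\delta_0^2 .$$

Both traces are at most $\sqrt n\,\beta$. If $\rho^2\ge\sqrt n\,\beta/\delta_0^2$, it follows that $\langle M_1,X\rangle\le0$ and $\langle M_1,Y\rangle\le0$.

Put $M=Z/\|Z\|$. The feasible point $X/X_{00}$ shows that

$$z_{\mathcal M}(M)\le-\frac{\delta^2}{\beta\|Z\|},$$

and $\|Z\|$ is bounded on $\mathcal B$.

Finally, write $Y=\sum_ky_ky_k^\top$ with nonzero $y_k\ge0$. All $y_k$ are zeros of $Z$, and one of them satisfies $y_k^\top M_1y_k\le0$. Its zeroth entry must be positive, so it yields a feasible point of the quadratic problem with value zero. As $M$ is copositive, $0\le z_{\mathcal C}(M)\le z_+^*(M)\le0$. □

So the lower bound is realized on instances where the Semi-Lagrangian relaxation itself is tight.

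### 6.2 Cutting planes, and cuts versus variables

Theorem 5.2 does not prescribe how the points $X_k$ arise. It thus also covers a cutting-plane method for a single completely positive problem. If the iterates are bounded and a deepest cut is added in each round, then violation at most $\varepsilon$ is reached within $O(\varepsilon^{-d/2})$ rounds. This counts cuts rather than running time. When $n$ varies, finding a deepest cut is NP-hard, since it decides membership in $\mathcal C$ [10].

Additional variables behave differently. Triangulate the standard simplex into $O(h^{-(n-1)})$ simplices of diameter at most $h$. Following [6], let $\mathcal L_h\supseteq\mathcal C$ be generated by the matrices $uv^\top+vu^\top$, where $u,v$ are vertices, possibly equal, of a common simplex. The identity

$$2(uv^\top+vu^\top)=(u+v)(u+v)^\top-(u-v)(u-v)^\top$$

shows that $\operatorname{err}(\mathcal L_h)=O(h^2)$. So accuracy $\varepsilon$ needs only $O(\varepsilon^{-(n-1)/2})$ nonnegative variables. By Theorem 5.3, writing $\mathcal K\cap\mathcal L_h$ as $\mathcal K$ plus cuts requires $\Omega(h^{-d})$ cuts, for any fixed semidefinite relaxation $\mathcal K$. The exponent of $1/\varepsilon$ is at most linear in $n$ for variables, but quadratic in $n$ for cuts.

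## 7 Conclusion and outlook

For every fixed order $n\ge5$, we have determined the best uniform rate of a hierarchy which adds valid cuts in the original matrix variable to one semidefinite relaxation. The rate is $N^{-2/d}$ for every such relaxation, and deepest cuts attain it. Up to order four, the LMI of [4] reduces the number of cuts to a finite one. From order five on, it can save only a constant factor, because every semidefinite relaxation misses a top-dimensional family of extreme copositive matrices.

Our constants are not explicit, and the saving by a constant factor may well be large at moderate accuracy. The following questions remain open:

- How do the best constants for $\mathcal K_\diamond$ and for the doubly nonnegative cone depend on $n$?
- What is the optimal rate if the cuts may also involve the auxiliary variables of the fixed relaxation?
- Is the bound of Theorem 5.2 attained by cutting-plane methods on single instances, and what is the rate on typical instances with a given number of quadratic constraints?

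## References

[1] A. Afonin, R. Hildebrand and P. J. C. Dickinson. The extreme rays of the 6×6 copositive cone. *J. Global Optim.*, 79:153–190, 2021.

[2] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, Berlin, 1998.

[3] M. Bodirsky, M. Kummer and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

[4] I. M. Bomze. Copositive relaxation beats Lagrangian dual bounds in quadratically and linearly constrained quadratic optimization problems. *SIAM J. Optim.*, 25(3):1249–1275, 2015.

[5] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 16:852–853, 1975.

[6] S. Bundfuss and M. Dür. An adaptive linear approximation algorithm for copositive programs. *SIAM J. Optim.*, 20(1):30–53, 2009.

[7] S. Burer and H. Dong. Separation and relaxation for cones of quadratic forms. *Math. Program.*, 137:343–370, 2013.

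[8] P. H. Diananda. On non-negative forms in real variables some or all of which are non-negative. *Proc. Cambridge Philos. Soc.*, 58:17–25, 1962.

[9] P. J. C. Dickinson, M. Dür, L. Gijben and R. Hildebrand. Scaling relationship between the copositive cone and Parrilo's first level approximation. *Optim. Lett.*, 7:1669–1679, 2013.

[10] P. J. C. Dickinson and L. Gijben. On the computational complexity of membership problems for the completely positive cone and its dual. *Comput. Optim. Appl.*, 57(2):403–415, 2014.

[11] J. Gouveia and T. Netzer. Positive polynomials and projections of spectrahedra. *SIAM J. Optim.*, 21(3):960–976, 2011.

[12] R. Hildebrand. The extreme rays of the 5×5 copositive cone. *Linear Algebra Appl.*, 437:1538–1547, 2012.

[13] R. Hildebrand. Minimal zeros of copositive matrices. *Linear Algebra Appl.*, 459:154–174, 2014.

[14] R. Hildebrand. Copositive matrices with circulant zero support set. *Linear Algebra Appl.*, 514:1–46, 2017.

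[15] R. Hildebrand and A. Afonin. On the structure of the 6×6 copositive cone. arXiv:2209.08039.

[16] G. K. Kamenev. The efficiency of Hausdorff algorithms for approximating convex bodies by polytopes. *Comput. Math. Math. Phys.*, 33(5):709–716, 1993.

[17] O. I. Kostyukova and T. V. Tchemisova. Refined estimates on the dimensions of maximal faces of completely positive cones. arXiv:2603.09633, 2026.

[18] P. A. Parrilo. *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*. PhD thesis, California Institute of Technology, 2000.

[19] J. Pila and A. J. Wilkie. The rational points of a definable set. *Duke Math. J.*, 133(3):591–616, 2006.

[20] R. Schneider and J. A. Wieacker. Approximation of convex bodies by polytopes. *Bull. London Math. Soc.*, 13:149–156, 1981.

[21] E. A. Yıldırım. On the accuracy of uniform polyhedral approximations of the copositive cone. *Optim. Methods Softw.*, 27(1):155–173, 2012.
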